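\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Dn}{\mathcal{D}^{n}}

\title{On structurally diagonalizable random digraphs:\\ a short proof and the exact limit at the threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A zero pattern is structurally diagonalizable if almost every real matrix with that pattern is diagonalizable over $\mathbb{C}$. Zhang, Han, Xia, and Li estimated the probability of this property for the directed Erd\H{o}s--R\'enyi graph $\mathcal{G}(n,p)$. It tends to $1$ when $np-\log n\to\infty$, lies asymptotically between two explicit bounds when $np-\log n\to c\in\mathbb{R}$, and tends to $0$ when $np$ is a positive constant. We give a short, self-contained proof of these results and of their extensions to a separate self-loop probability $q$. One deterministic matching lemma, used twice, and one union bound reduce the first two regimes to the existence of sources and sinks. The proof also closes the gap between the bounds: when $np-\log n\to c$, the probability is $2e^{-\lambda}-e^{-2\lambda}+o(1)$, where $\lambda=(1-q)e^{-c}$.
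\end{abstract}

\section{Introduction}

A linear system with a diagonalizable state matrix splits into scalar modes that can be analyzed one at a time. For a large network, however, often only the zero pattern of the state matrix is known. Zhang, Fernando, and Darouach \cite{ZFD} showed that the pattern decides diagonalizability for almost all values of the free entries. They also showed that structurally diagonalizable patterns admit simplified tests for output controllability and functional observability. It is therefore natural to ask how likely a random pattern is to have this property.

\medskip\noindent\textbf{Related work:}
The question was studied by Zhang, Han, Xia, and Li \cite{ZHXL}, whose main result we reprove. They obtained the limit $1$ for dense digraphs, upper and lower bounds at medium density, and the limit $0$ at constant positive average degree. Their proof develops the method of Erd\H{o}s and R\'enyi \cite{ER} for perfect matchings, which Belabbas and Kirkoryan \cite{BK} had applied to structural stability. It estimates the probabilities of minimal violations of Hall's condition, transfers the estimate to other self-loop probabilities, and derives a Poisson law by the method of moments. It then counts one family of configurations for the lower bound and another for the upper bound. The sparse case is a variance computation for isolated edges. In related work, Shimura \cite{Shimura} used the Erd\H{o}s--R\'enyi theory to find the limiting probability, at medium density, of the stronger property that all eigenvalues are distinct.

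The role of zero rows and columns is also familiar from other problems. They govern the corank of sparse Bernoulli matrices, either directly \cite{Huang} or after leaf removal \cite{DGM}, depending on the density. Krivelevich, Lubetzky, and Sudakov \cite{KLS} cover a sparse random digraph by disjoint cycles after discarding its sources, its sinks, and some further vertices. We do not use these results. We do borrow two classical techniques: alternating paths \cite{Berge}, and the spanning-tree count from the usual proof of the connectivity threshold (see \cite{FK} or \cite[Lemma~4.3]{BK}).

\medskip\noindent\textbf{Random graphs:}
We work with the models of \cite{ZHXL}. A digraph from $\mathcal{G}(n,p,q)$ has vertex set $\{1,\dots,n\}$. It contains each edge $(i,j)$ with $i\ne j$ with probability $p=p(n)$, and each loop $(i,i)$ with probability $q=q(n)$, all independently. The case $q=p$ is denoted by $\mathcal{G}(n,p)$. We consider the \emph{dense} regime $np-\log n\to\infty$, the \emph{medium} regime $np-\log n\to c\in\mathbb{R}$, and the \emph{sparse} regime $p=c/n$ with $c>0$ fixed.

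\medskip
Our proof rests on one observation. Let $S$ and $T$ be the sets of sources and sinks of a digraph. In the absence of a configuration that we call a bottleneck, a maximum matching has size $n-\max(|S|,|T|)$. Adding loops cannot create a bottleneck. We may therefore apply the same formula after putting a loop at every source and sink, and this shows that disjoint cycles cover all the other vertices. It follows that a bottleneck-free digraph is structurally diagonalizable exactly when $S\subseteq T$ or $T\subseteq S$.

In the dense and medium regimes, a union bound in which $q$ does not appear excludes bottlenecks. Both bounds of \cite{ZHXL}, for both models, then follow from one argument, which needs no Poisson limit theorem and gives the exact asymptotic probability. In the sparse regime, splitting the vertex set in half removes the need to compute covariances. Table~\ref{tab:summary} lists the results and their assumptions.

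\section{Preliminaries: Matchings, cycles, and diagonalizability}

Let $G=(V,E)$ be a digraph on $V=\{1,\dots,n\}$, with loops allowed. A \emph{realization} of $G$ is a matrix $A\in\mathbb{R}^{n\times n}$ with $A_{ij}=0$ whenever $(i,j)\notin E$. Its other entries are called \emph{free}.

\begin{definition}
The digraph $G$ is \emph{structurally diagonalizable} if its realization is diagonalizable over $\mathbb{C}$ for Lebesgue-almost every choice of the free entries. We write $\Dn$ for the set of such digraphs on $V$.
\end{definition}

The bipartite graph $\mathcal{B}(G)$ has a left and a right copy of $V$, with the left vertex $i$ joined to the right vertex $j$ when $(i,j)\in E$. Let $\mu(G)$ be the size of a maximum matching of $\mathcal{B}(G)$. Let $v(G)$ be the largest number of vertices covered by vertex-disjoint directed cycles of $G$, where a loop is a cycle of length one. The edges of disjoint cycles form a matching of $\mathcal{B}(G)$. Conversely, a perfect matching of $\mathcal{B}(G)$ is a permutation of $V$, so it consists of disjoint cycles covering $V$.

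\begin{lemma}[\cite{ZFD}]\label{lem:criterion}
$G\in\Dn$ if and only if $\mu(G)=v(G)$.
\end{lemma}

This criterion is also the starting point of \cite{ZHXL}. For completeness, Appendix~\ref{app} proves it.

A \emph{source} is a vertex with no incoming edge, and a \emph{sink} is a vertex with no outgoing edge. A loop counts as both incoming and outgoing. The sets $S$ of sources and $T$ of sinks thus index the zero columns and the zero rows of the pattern, respectively. For $I\subseteq V$, put
\[
N(I)=\{j\in V:(i,j)\in E\text{ for some }i\in I\}.
\]
This set may intersect $I$. The \emph{reverse} of $G$ is obtained by reversing every edge.

\section{A graph-theoretic criterion in terms of sources and sinks}

This section is deterministic. We compute both sides of Lemma~\ref{lem:criterion} for digraphs that avoid the following configuration.

\begin{definition}
A \emph{bottleneck} of $G$ is a set $I\subseteq V$ such that
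\begin{enumerate}
\item $2\le |I|\le (n+1)/2$ and $|N(I)|<|I|$;
\item the subgraph induced by $I\cup N(I)$ is connected when directions are ignored.
\end{enumerate}
We call $G$ \emph{bottleneck-free} if neither $G$ nor its reverse has a bottleneck.
\end{definition}

\begin{lemma}[Maximum matchings]\label{lem:matching}
If $G$ is bottleneck-free, then $\mu(G)=n-\max(|S|,|T|)$.
\end{lemma}

\begin{proof}
The isolated vertices of $\mathcal{B}(G)$ are the left copies of the sinks and the right copies of the sources. Hence $\mu(G)\le n-\max(|S|,|T|)$. Suppose that the inequality is strict. Then a maximum matching $M$ misses a non-isolated left vertex $x$ and a non-isolated right vertex $y$.

Orient the edges of $M$ from right to left, and all other edges of $\mathcal{B}(G)$ from left to right. No directed path leads from $x$ to an unmatched right vertex, since exchanging matching and non-matching edges along it would enlarge $M$. So the set $X$ of vertices reachable from $x$ is disjoint from the set $Y$ of vertices from which $y$ is reachable (we include $x$ in $X$ and $y$ in $Y$). Thus $|X|+|Y|\le 2n$. Reversing $G$ exchanges the roles of $X$ and $Y$, so we may assume that $|X|\le n$.

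Let $I$ and $J$ be the left and right parts of $X$. Every vertex of $J$ is matched, and its partner lies in $I\setminus\{x\}$. Every vertex of $I\setminus\{x\}$ is entered along its matching edge, so its partner lies in $J$. Therefore $|J|=|I|-1$. The non-matching edges at $I$ also end in $J$, and every vertex of $J$ is entered from $I$, so $J=N(I)$.

Since $x$ has a neighbor, $|I|\ge2$. Also $2|I|-1=|X|\le n$. Finally, $X$ is connected in $\mathcal{B}(G)$, so its image $I\cup N(I)$ is connected in $G$. Hence $I$ is a bottleneck, a contradiction.
\end{proof}

\begin{theorem}\label{thm:nested}
If $G$ is bottleneck-free, then $v(G)=n-|S\cup T|$, and
\[
G\in\Dn\quad\Longleftrightarrow\quad S\subseteq T\ \text{ or }\ T\subseteq S .
\]
\end{theorem}

\begin{proof}
Form $G^{+}$ by adding a loop at every vertex of $S\cup T$. Adding loops can only enlarge $N(I)$, and it changes neither the set $I\cup N(I)$ nor its connectedness. The same is true in the reverse digraph. So $G^{+}$ is bottleneck-free. It has no sources or sinks, so Lemma~\ref{lem:matching} gives $\mu(G^{+})=n$. In other words, disjoint cycles of $G^{+}$ cover $V$.

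A vertex of $S\cup T$ lies on no cycle of $G^{+}$ except its new loop. Discarding these loops leaves disjoint cycles of $G$ that cover $V\setminus(S\cup T)$. As no cycle of $G$ meets $S\cup T$, we get $v(G)=n-|S\cup T|$. By Lemmas~\ref{lem:criterion} and~\ref{lem:matching}, $G\in\Dn$ if and only if $|S\cup T|=\max(|S|,|T|)$, which says that one of $S$ and $T$ contains the other.
\end{proof}

\section{Asymptotic analysis of the probability of diagonalizability}

From now on $G$ is drawn from $\mathcal{G}(n,p,q)$ and $n\to\infty$. The sequence $q(n)\in[0,1]$ is arbitrary unless we say otherwise, so $\mathcal{G}(n,p)$ needs no separate treatment. A given vertex is a sink with probability
\[
r=(1-q)(1-p)^{n-1}.
\]
These $n$ events involve disjoint sets of edges and are therefore independent. The same statements hold for sources.

\begin{lemma}[Absence of bottlenecks]\label{lem:union}
If $np\ge\log n-C$ for a constant $C$, then $G$ is bottleneck-free with probability $1-o(1)$.
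\end{lemma}

\begin{proof}
Put $d=np$, and take $n\ge15$ so large that $d\ge1$. Suppose that $I$ is a bottleneck of size $k$, and let $J=N(I)$. The set $U=I\cup J$ has some size $m\le 2k-1$ and carries a spanning tree whose edges, suitably directed, belong to $G$.

There are at most $(en/m)^m$ choices for $U$, and then at most $3^m$ for the pair $(I,J)$. By Cayley's formula, there are $m^{m-2}2^{m-1}$ choices for the tree with its directions. For each choice, the $m-1$ tree edges must be present. The non-loop edges from $I$ to $V\setminus J$ must be absent, and there are at least $k(n-k)$ of them because $|J|\le k-1$. These two requirements are either incompatible or independent, and neither involves a loop. So a bottleneck of size $k$ exists with probability at most
\[
\sum_{m=k}^{2k-1}\Bigl(\frac{en}{m}\Bigr)^{m}3^m m^{m-2}(2p)^{m-1}e^{-pk(n-k)}
\le \frac{e^{-pk(n-k)}}{p}\sum_{m=k}^{2k-1}(6ed)^m
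\le n(6ed)^{2k}e^{-pk(n-k)} .
\]
For $n\ge15$, the inequality $k(n-k)\ge n(1+k/3)$ holds at $k=2$ and at $k=(n+1)/2$, hence in between by concavity. Summing over $k$, we find that $G$ has a bottleneck with probability at most
\[
ne^{-d}\sum_{k\ge2}\bigl((6ed)^2e^{-d/3}\bigr)^k .
\]
This tends to $0$, since $ne^{-d}\le e^{C}$ and $d\to\infty$. The reverse of $G$ has the same distribution as $G$, so the same bound applies to it.
\end{proof}

\subsection{Dense graphs}

Above the threshold there are typically no sources at all.

\begin{theorem}\label{thm:dense}
If $np-\log n\to\infty$, then $\Prob(G\in\Dn)\to1$.
\end{theorem}

\begin{proof}
We have $\Prob(S\ne\emptyset)\le nr\le ne^{1-np}\to0$. By Lemma~\ref{lem:union}, with probability $1-o(1)$ the digraph is bottleneck-free and $S=\emptyset\subseteq T$. Apply Theorem~\ref{thm:nested}.
\end{proof}

\subsection{Medium graphs}

At the threshold, diagonalizability typically fails exactly when a source and a sink both occur.

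\begin{theorem}\label{thm:medium}
Let $p=(\log n+c+o(1))/n$ with $c\in\mathbb{R}$ fixed, and put $\lambda=(1-q)e^{-c}$. Then
\[
\Prob(G\in\Dn)=2e^{-\lambda}-e^{-2\lambda}+o(1).
\]
In particular, in $\mathcal{G}(n,p)$ this probability tends to $2e^{-e^{-c}}-e^{-2e^{-c}}$.
\end{theorem}

\begin{proof}
Here $(1-p)^n\sim e^{-c}/n$. Thus $nr=\lambda+o(1)$, and
\begin{equation}\label{eq:marginal}
\Prob(S=\emptyset)=\Prob(T=\emptyset)=(1-r)^n=e^{-\lambda}+o(1).
\end{equation}
Moreover, $\Prob(S\cap T\ne\emptyset)\le n(1-p)^{2n-2}=o(1)$. One of two disjoint sets contains the other only if one of them is empty. Lemma~\ref{lem:union} and Theorem~\ref{thm:nested} therefore give
\begin{equation}\label{eq:reduction}
\Prob(G\in\Dn)=\Prob(S=\emptyset\text{ or }T=\emptyset)+o(1).
\end{equation}

It remains to see that the two events are asymptotically independent. For each sink of $G$, redraw its set of outgoing edges, loop included, until this set is nonempty. The outgoing edge sets of different vertices are independent, so the resulting digraph has the distribution of $G$ conditioned on $T=\emptyset$. It has the same sources as $G$, unless $S\cap T\ne\emptyset$ or some $t\in T$ acquires an edge to some $s\in S$ with $s\ne t$.

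For a fixed pair $s\ne t$, the conditions $s\in S$ and $t\in T$ forbid $2n-3$ non-loop edges. The edge $(t,s)$ is then acquired with probability $p/(1-r)$. So the second exception has probability at most
\[
n^2(1-p)^{2n-3}\,\frac{p}{1-r}=O(p)=o(1).
\]
Hence $\Prob(S=\emptyset\mid T=\emptyset)=\Prob(S=\emptyset)+o(1)$. By \eqref{eq:marginal}, $\Prob(S=T=\emptyset)=e^{-2\lambda}+o(1)$, and \eqref{eq:reduction} completes the proof.
\end{proof}

\begin{corollary}[The bounds of \cite{ZHXL}]\label{cor:bounds}
Under the assumptions of Theorem~\ref{thm:medium},
\[
e^{-2\lambda}(1+2\lambda+\lambda^2)-o(1)\le\Prob(G\in\Dn)\le1-\lambda^2e^{-2\lambda}+o(1).
\]
\end{corollary}

\begin{proof}
Write $2e^{-\lambda}-e^{-2\lambda}=e^{-2\lambda}(2e^{\lambda}-1)=1-e^{-2\lambda}(e^{\lambda}-1)^2$, and use $e^{\lambda}\ge1+\lambda+\lambda^2/2$.
\end{proof}

The $o(1)$ terms allow for sequences $q(n)$ that do not converge. If $q(n)$ converges, the probability has a limit, and this limit satisfies the bounds with $\lambda$ replaced by its limit. For example, in $\mathcal{G}(n,p)$ with $c=0$ the bounds are about $0.541$ and $0.865$, and the limit is about $0.600$.

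\subsection{Sparse graphs}

At constant average degree, a single edge serves as the obstruction.

\begin{theorem}\label{thm:sparse}
Let $p=c/n$ with $c>0$ fixed, and suppose that $\limsup q(n)<1$, as is the case in $\mathcal{G}(n,p)$. Then $\Prob(G\in\Dn)\to0$.
\end{theorem}

\begin{proof}
Suppose that $G$ has an edge from a source to a sink. Neither endpoint lies on a cycle, so this edge extends the matching formed by any family of disjoint cycles. Then $\mu(G)>v(G)$, and $G\notin\Dn$ by Lemma~\ref{lem:criterion}.

Split $V$ into fixed sets $V_1$ and $V_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. The sets $S_1=S\cap V_1$ and $T_2=T\cap V_2$ are determined by the edges that end in $V_1$ or start in $V_2$. The edges from $V_1$ to $V_2$ are independent of these, so
\[
\Prob(G\in\Dn)\le\Prob(\text{no edge goes from $S_1$ to $T_2$})=\mathbb{E}\bigl[(1-p)^{|S_1||T_2|}\bigr].
\]
Each of $|S_1|$ and $|T_2|$ is binomial with success probability $r=(1-q)e^{-c}+o(1)$, which stays bounded away from $0$. By Chebyshev's inequality, there is a constant $\delta>0$ such that both are at least $\delta n$ with probability $1-o(1)$. The expectation is therefore at most $e^{-c\delta^2n}+o(1)=o(1)$.
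\end{proof}

Theorems~\ref{thm:dense} and~\ref{thm:sparse} and Corollary~\ref{cor:bounds} together give every case of the main result of \cite{ZHXL}, which is collected in Table~2 of that paper.

\begin{table}[ht]
\centering
\caption{Results for $\mathcal{G}(n,p,q)$. Every row includes $\mathcal{G}(n,p)$.}
\label{tab:summary}
\smallskip
\small
\begin{tabular}{llll}
\toprule
Regime & Edge probability & Loop probability & $\Prob(G\in\Dn)$, up to $o(1)$\\
\midrule
Dense & $np-\log n\to\infty$ & arbitrary & $1$\\
Medium & $np-\log n\to c\in\mathbb{R}$ & arbitrary & $2e^{-\lambda}-e^{-2\lambda}$, \ $\lambda=(1-q)e^{-c}$\\
Sparse & $p=c/n$, $c>0$ fixed & $\limsup q<1$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Implications for structured systems}

Consider a system $\dot x=Ax+Bu$ whose state matrix $A$ has pattern $G$. With $p=q=1/2$, all patterns are equally likely. Theorem~\ref{thm:dense} thus recovers the conclusion of \cite{ZHXL} that a proportion $1-o(1)$ of all $n\times n$ patterns are structurally diagonalizable.

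The proof also describes how diagonalizability fails. If $G$ is bottleneck-free, then by Section~3 and Appendix~\ref{app}, almost every realization has only simple nonzero eigenvalues, while its zero eigenvalue has algebraic multiplicity $|S\cup T|$ and geometric multiplicity $\max(|S|,|T|)$. In the dense and medium regimes, with probability $1-o(1)$, both multiplicities can therefore be read from the zero rows and columns. On the same event, adding a loop at every source, or at every sink, makes the pattern structurally diagonalizable by Theorem~\ref{thm:nested}.

\section{Conclusions}

A bottleneck-free digraph is structurally diagonalizable exactly when its set of sources contains, or is contained in, its set of sinks. Together with one union bound, this gives the dense and medium results of \cite{ZHXL} for every self-loop probability, and it replaces the two bounds at medium density by the exact asymptotic value. The result for $p=c/n$ follows from the presence of an edge from a source to a sink.

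\appendix
\section{Proof of Lemma~\ref{lem:criterion}}\label{app}

The lemma is due to \cite{ZFD}. The discriminant argument below is standard and also appears in \cite{Shimura}. Write $\mu=\mu(G)$ and $v=v(G)$, and recall that a nonzero polynomial vanishes only on a null set.

The nonvanishing terms of a minor of $A$ are distinct monomials in the free entries, one for each perfect matching in $\mathcal{B}(G)$ between its rows and its columns. Hence $\operatorname{rank}A=\mu$ for almost every $A$. For a principal minor, these matchings are the covers of its index set by disjoint cycles. So all principal minors of order greater than $v$ vanish, and the characteristic polynomial of $A$ is $z^{n-v}g_A(z)$, where $g_A$ is monic of degree $v$ and its coefficients are polynomials in the free entries.

Choose disjoint cycles whose lengths $\ell_1,\dots,\ell_h$ add up to $v$. Give the value $j$ to every edge of the $j$th cycle, and the value $0$ to all other edges. For this realization, $g_A(z)=\prod_{j=1}^h(z^{\ell_j}-j^{\ell_j})$ has distinct nonzero roots. The discriminant of $zg_A(z)$ is therefore a nonzero polynomial in the free entries.

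Consequently, for almost every $A$, the nonzero eigenvalues are simple, and zero has algebraic multiplicity $n-v$ and geometric multiplicity $n-\mu$. Such a matrix is diagonalizable if and only if $\mu=v$. \qed

\begin{thebibliography}{10}

\bibitem{BK}
M.~A. Belabbas and A.~Kirkoryan, \emph{On the structural stability of random systems}, arXiv:2003.04139, 2020.

\bibitem{Berge}
C.~Berge, \emph{Two theorems in graph theory}, Proc. Natl. Acad. Sci. USA, 43 (1957), pp.~842--844.

\bibitem{DGM}
P.~DeMichele, M.~Glasgow, and A.~Moreira, \emph{On the rank, kernel, and core of sparse random graphs}, arXiv:2105.11718, 2021.

\bibitem{ER}
P.~Erd\H{o}s and A.~R\'enyi, \emph{On random matrices}, Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl., 8 (1964), pp.~455--461.

\bibitem{FK}
A.~Frieze and M.~Karo\'nski, \emph{Introduction to Random Graphs}, Cambridge University Press, 2015.

\bibitem{Huang}
H.~Huang, \emph{Rank of sparse Bernoulli matrices}, arXiv:2009.13726, 2020.

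\bibitem{KLS}
M.~Krivelevich, E.~Lubetzky, and B.~Sudakov, \emph{Longest cycles in sparse random digraphs}, arXiv:1102.3147, 2011.

\bibitem{Shimura}
M.~Shimura, \emph{Eigenvalue degeneracy in sparse random matrices}, arXiv:2601.11105, 2026.

\bibitem{ZFD}
Y.~Zhang, T.~Fernando, and M.~Darouach, \emph{Generic diagonalizability, structural functional observability and output controllability}, Automatica, 2025.

\bibitem{ZHXL}
Y.~Zhang, Y.~Han, Y.~Xia, and A.~Li, \emph{On diagonalizable systems with random structure}, arXiv:2601.21710, 2026.

\end{thebibliography}

\end{document}
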